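# Unbiased Importance Sampling Prunes in Reverse under Label Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Disagreement-Regularized Importance Sampling (DR-IS) visits suspected label errors less often and keeps SGD unbiased with inverse-probability weights. We ask what such a sampler achieves when its score identifies the wrong labels perfectly. For logistic SGD with weight decay on high-dimensional Gaussian mixtures, we determine the long-run test error of every fixed unbiased sampler with bounded weights and visit rates, at every constant step size. The effect is the opposite of the intended one: an example's mean coefficient in the classifier strictly *decreases* with its visit rate. A perfect detector therefore lowers the breakdown point below the value $\frac12$ of uniform sampling. For large steps the breakdown point tends to zero, at a rate we compute exactly, and the sampler becomes a pruning rule that keeps the *lowest*-scoring examples. The breakdown also occurs in two-layer leaky-ReLU networks. Importance-invariant updates, with the same sampler and weights, provably restore the intended direction.

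## 1 Introduction

Importance sampling changes how often SGD sees each example and compensates by reweighting its gradient. Under label contamination, it seems natural to spend few visits on the wrong labels. Horváth, Sintorn and Singh (2026) adopt this as their criterion of robustness. Their sampler, DR-IS, scores an example by the variance of its loss rank across proxy models. It sends less than the uniform share of visits to corrupted examples, and it improves CIFAR-10 accuracy under label noise. Since the expected update is unchanged, they attribute the difference to the finite training horizon.

This leaves a basic question. Suppose the score were perfect, and the sampler ran for as long as we like. Would visiting the wrong labels less often reduce their effect on the classifier? We answer this in the standard model of benign overfitting, and the answer is no.

**Why fewer visits can hurt.** Weight decay erodes an example's margin between visits. A rarely visited example therefore returns with a large gradient, which is multiplied by a large weight. The resulting step can overshoot, and the logistic loss does not penalize an overshoot. The example is barely fitted most of the time and occasionally has a very large coefficient. Counting confidently fitted labels sees the first effect, while test predictions depend on the sum of the coefficients.

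**Influence.** We summarize this mechanism by one function, the mean stationary coefficient $M(\theta)$ of an example visited $\theta$ times per weight-decay time. Our main technical result is that $M$ is strictly decreasing for every step size. This includes steps so large that the update is neither order-preserving nor contractive.

**Results.** Suppose a fraction $\varepsilon<\frac12$ of the labels is wrong, and a sampler that knows them gives them a share $Q$ of its visits.

- **Weighted gradients.** The error of averaged SGD strictly decreases in $Q$. For large steps, every $Q<\varepsilon$ gives the error of training on the corrupted examples alone. Every $Q>\varepsilon$ gives the error of training on the clean examples alone.
- **Importance-invariant updates.** The error strictly increases in $Q$, and reaches the clean-only error as $Q\to0$.

**Contributions.**

1. **Failure of visit suppression** (Theorem 1): monotonicity of the error and the breakdown point of a perfect score.
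2. **Influence and its analysis** (Theorems 2 and 3, Proposition 4): strict monotonicity, sharp asymptotics, and exact test errors at arbitrarily long horizons.
3. **General scores** (Proposition 5): the lowest scores determine the large-step classifier.
4. **A repair** (Theorem 6): an existing update rule reverses the monotonicity.

**Scope.** The results concern nearly orthogonal inputs and constant step sizes. They do not contradict the experiments of Horváth et al., which use deep networks and cosine schedules. They show that unbiasedness and a low visit share cannot by themselves account for the reported gains.

## 2 Related Work

**Sampling and reweighting.** Classical analyses choose an unbiased sampler to speed up convergence to a fixed minimizer (Zhao and Zhang, 2015; Needell et al., 2016). On separable data without regularization, reweighting does not change the limiting direction of logistic gradient descent (Byrd and Lipton, 2019; Zhai et al., 2023). An, Ying and Zhu (2021) show, through stability and diffusion analyses of examples, that resampling and reweighting can select different minima. Wang and Ning (2026) show that an unbiased sampler can shift AdamW's equilibrium through its second-moment estimate. Our objective has one minimizer, and our optimizer is plain SGD. The observation that large importance weights cause overshooting is due to Karampatziakis and Langford (2011), as is the update in Section 4.4. We determine the stationary effect of both updates on each example and on the test error.

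**Constant-step SGD.** Dieuleveut, Durmus and Bach (2020) expand the stationary bias of SGD for small steps. Fan and Wang (2026) derive a Poisson-driven high-dimensional limit for uniform sampling over a bounded number of epochs, and leave its long-time analysis open. Our geometry is simpler than theirs, but we allow data-dependent samplers and unbounded horizons. Relatives of our scalar process appear as perpetuities (Vervaat, 1979) and in gene expression with feedback on the burst size (Bokes and Singh, 2017). Comparing stationary means through a Poisson equation is standard (see Glynn and Meyn, 1996). The new step is to prove that its solution is convex when the jump map is not monotone.

**Benign overfitting.** In high-dimensional mixtures, classifiers can interpolate wrong labels and still generalize (Chatterji and Long, 2021; Wang and Thrampoulidis, 2022). The reason is that no example receives a much larger coefficient than another. We show that an unbiased sampler can destroy this balance. Our network extension uses the observation that leaky-ReLU networks learn linear boundaries on nearly orthogonal data (Frei et al., 2023).

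## 3 Visit Suppression Fails

We train a linear classifier on $\{(x_i,y_i)\}_{i=1}^N$ with the logistic loss. Write $z_i=y_ix_i$ and $\psi(m)=1/(1+e^m)$. A sampler $q$ has visit rates $\nu_i=Nq_i$ and weights $\omega_i=1/\nu_i$. Starting from $w_0=0$, SGD draws independent indices $I_t\sim q$ and sets

$$w_{t+1}=(1-\eta\lambda)w_t+\eta\,\omega_{I_t}\,\psi(\langle w_t,z_{I_t}\rangle)\,z_{I_t}.\tag{1}$$

For every $q$, this step is unbiased for the same $\ell_2$-regularized empirical risk. The averaged iterate is $\bar w_t=\frac1t\sum_{s<t}w_s$.

As $N$ grows, we fix the step size $\eta>0$ and the weight-decay time in epochs, $\tau=1/(\eta\lambda N)$. Their product $C=\eta\tau=1/(\lambda N)$ is the usual inverse regularization strength. Increasing $C$ at fixed $\tau$ is the *large-step limit*. It is equivalent to scaling up the inputs with the optimizer unchanged.

**Assumption 1 (Contaminated mixture).** The inputs are $x_i=(y_i^*\mu+\zeta_i)/\sqrt d$, with independent uniform signs $y_i^*$ and noise $\zeta_i\sim\mathcal N(0,I_d)$. As $N\to\infty$,

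$$N\|\mu\|^2/d\to0,\qquad r_N:=\|\mu\|^2\sqrt{N/d}\to r\in(0,\infty].$$

The given labels are $y_i=\sigma_iy_i^*$, with $\sigma_i=-1$ on corrupted examples and $+1$ otherwise. The signs and the sampler may depend on the data and on trained proxies, but are fixed before SGD starts. For a constant $\kappa$, all $\nu_i\in[1/\kappa,\kappa]$. The empirical law of $(\sigma_i,\nu_i)$ converges in probability to the law of a pair $(\sigma,\nu)$.

The clean test error is $\operatorname{err}(w)=\Phi(-\langle w,\mu\rangle/\|w\|)$, where $\Phi$ is the standard normal distribution function. Limits of errors are in probability, along any sequence $t=t_N$ with $t/N\to\infty$. Limits in the other parameters are taken afterwards.

**Definition 1 (Two-level and oracle samplers).** Let a fraction $\varepsilon\in(0,\frac12)$ be corrupted. The *two-level sampler* with visit share $Q\in(0,1)$ has rate $Q/\varepsilon$ on corrupted examples and $(1-Q)/(1-\varepsilon)$ on clean ones. The score sampler of Horváth et al., with mean score $\bar s$ and smoothing $\xi>0$, has $\nu_i=(s_i/\bar s+\xi)/(1+\xi)$. The *oracle sampler* uses the score $0$ on corrupted examples and $1$ on clean ones. It is two-level, with $Q=\varepsilon\xi/(1+\xi)$.

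Let $c(\theta)=(1+\theta)\int_0^\infty a^{\theta-1}\psi(a)\,da$.

**Theorem 1 (Error moves against the visit share).** Under Assumption 1, for all $\eta,\tau>0$:

(i) **Visits.** If $r<\infty$, the two-level sampler has $\operatorname{err}(\bar w_t)\to\mathcal E(Q)$. The function $\mathcal E$ is strictly decreasing, and $\mathcal E(\varepsilon)=\Phi(-r(1-2\varepsilon))$.

(ii) **Large steps.** As $C\to\infty$ with $\tau$ fixed, $\mathcal E(Q)\to\Phi(r\sqrt\varepsilon)$ for every $Q<\varepsilon$, and $\mathcal E(Q)\to\Phi(-r\sqrt{1-\varepsilon})$ for every $Q>\varepsilon$.

(iii) **Breakdown.** Let $r=\infty$. Under uniform sampling, the errors of $w_t$ and $\bar w_t$ tend to $0$ for every $\varepsilon<\frac12$. For the oracle sampler there is $\varepsilon^*=\varepsilon^*(C,\tau,\xi)\in(0,\frac12)$ such that both errors tend to $0$ if $\varepsilon<\varepsilon^*$, and to $1$ if $\varepsilon>\varepsilon^*$.

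(iv) **Size of the breakdown point.** For fixed $\tau$ and $\xi$, as $C\to\infty$,

$$\varepsilon^*\sim\frac{c(\tau)}{c\big(\tau\xi/(1+\xi)\big)}\,(\log C)^{-\tau/(1+\xi)}.$$

For fixed $\eta,\tau$ with $C\ge e$, we have $\limsup_{\xi\to0}\varepsilon^*\le(2\log C+\eta)/C$.

*Proof sketch.* The examples decouple, and example $i$ enters the classifier with mean coefficient $M(\tau\nu_i)$ (Theorem 3). Each statement then concerns the ratio of the corrupted to the clean coefficient, which Theorem 2 controls (Appendix A.3). ∎

The limits in (ii) are the errors of averaged uniform SGD trained only on the corrupted examples and only on the clean examples, respectively. Part (iv) gives two ways to drive the breakdown point to zero. Large steps suffice even if all weights are close to $1$. Weak regularization and little smoothing suffice even if the step is small. Finally, the exact minimizer of the regularized risk has limiting error $\mathcal E(\varepsilon)$ (Appendix B.1). Thus over-visiting the wrong labels beats the minimizer of the objective for which the sampler is unbiased.

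## 4 Influence

### 4.1 A scalar process and its mean

Measure time in weight-decay times. An example with visit rate $\nu$ is then visited at rate $\theta=\tau\nu$, with step size $J=\eta/\nu=C/\theta$. Consider the process on $[0,\infty)$ that follows $\dot X=-X$ and, at the points of a Poisson process of rate $\theta$, jumps from $a$ to

$$T(a)=a+J\psi(a).$$

It has a unique stationary law $\pi_\theta$ (Lemma 7). We call its mean $M(\theta)$ the *influence* of the example. Unbiasedness is the constraint that $\theta J=C$ for all examples.

**Theorem 2 (Properties of influence).** For every $C>0$:

(a) **Monotonicity.** $M$ is continuous and strictly decreasing on $(0,\infty)$.

(b) **Rare visits.** As $\theta\to0$, $M(\theta)\to C/2$, although for every $m>0$,

$$\pi_\theta((m,\infty))\le\theta\log\Big(1+\frac{C(1+\theta)}{2\theta m}\Big)\longrightarrow0.$$

(c) **Frequent visits.** If $C\ge e$, then $M(\theta)\le\log C+C/(2\theta)$.

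(d) **Large steps.** As $C\to\infty$, $M(\theta)\sim c(\theta)\,C(\log C)^{-1-\theta}$, uniformly for $\theta$ in compact subsets of $(0,\infty)$.

The proof is in Appendix A.2. The difficulty in (a) is that $T$ is not monotone for $J>4$ and expands distances near zero for $J>8$. We show by a minimum principle that the cumulative future coefficient is nevertheless convex in the present one. Rarer and larger jumps then raise the mean.

### 4.2 The limit for large datasets

Given $(\sigma,\nu)$, let $A\sim\pi_{\tau\nu}$. Define the net influence $\Delta=\mathbb E[\sigma M(\tau\nu)]$.

**Theorem 3 (Long-run limit).** Under Assumption 1, if $t/N\to\infty$, the empirical law of $(\sigma_i,\nu_i,\langle w_t,z_i\rangle)$ converges in probability to the law of $(\sigma,\nu,A)$. If $r<\infty$ or $\Delta\ne0$, then

$$\operatorname{err}(w_t)\to\Phi\Big(-\frac{r\Delta}{\sqrt{\mathbb EA^2}}\Big),\qquad \operatorname{err}(\bar w_t)\to\Phi\Big(-\frac{r\Delta}{\sqrt{\mathbb E[M(\tau\nu)^2]}}\Big).\tag{2}$$

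The proof is in Appendix B.1. There is no upper bound on $t$, so the sampler's effect is permanent. Together with Theorem 2(b), this separates confident fit from influence. As $\xi\to0$, the oracle sampler fits a vanishing fraction of the wrong labels with any fixed positive margin. Their influence meanwhile rises to its supremum $C/2$.

**Proposition 4 (Two-layer networks).** Fix $n\ge1$ and $\gamma\in(0,1]$, and let

$$F(x)=\beta\sum_{k=1}^{2n}(-1)^k\varphi(\langle w_k,x\rangle),\qquad\varphi(s)=\max(s,\gamma s),\qquad\beta^{-2}=n(1+\gamma^2).$$

Initialize the $w_k$ independently from $\mathcal N(0,I_d/d)$. Train them by weighted logistic SGD with the same $\eta$, $\lambda$ and $q$. Then the statements of Theorem 3 about the last iterate hold for the margins $y_iF(x_i)$ and the classifier $\operatorname{sign}F$.

In particular, the network has the same breakdown point $\varepsilon^*$. The proof is in Appendix B.2.

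### 4.3 General scores

In Theorem 2(d), the visit rate appears in an exponent. Any fixed difference in visit rates therefore becomes an unbounded ratio of influences.

**Proposition 5 (Reverse pruning).** Fix $\tau$ and the law of $(\sigma,\nu)$. For every $\nu_0$ with $\mathbb P(\nu\le\nu_0)>0$,

$$\frac{\mathbb E[M(\tau\nu);\,\nu\le\nu_0]}{\mathbb EM(\tau\nu)}\longrightarrow1\qquad(C\to\infty).$$

Suppose also that $r=\infty$ and $C$ is sufficiently large. If $\mathbb P(\sigma=-1\mid\nu)\ge p_0>\frac12$ on $\{\nu\le\nu_0\}$, both errors tend to $1$. If $\mathbb P(\sigma=-1\mid\nu)\le p_0<\frac12$ there, both tend to $0$.

The proof is in Appendix A.3. Static pruning by a score keeps its highest values, whereas large-step sampling by that score effectively keeps its lowest values.

Neither the visit share nor the corruption-detection AUROC determines the outcome. Give half of the corrupted examples rate $\frac12$, the other half rate $\frac32$, and all clean examples rate $1$. Alternatively, split the clean examples in this way and give the corrupted ones rate $1$. Both samplers have $Q=\varepsilon$ and AUROC $\frac12$. For $r=\infty$ and large $C$, their limiting errors are $1$ and $0$.

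### 4.4 Importance-invariant updates

Karampatziakis and Langford (2011) treat a weight as the time for which an example's gradient flow is run. For unit-norm inputs, this replaces the coefficient $J\psi(m)$ in (1), where $J=\eta\omega_i$ and $m=\langle w_t,z_i\rangle$, by

$$D_J(m)=\Lambda^{-1}(\Lambda(m)+J)-m,\qquad\Lambda(m)=m+e^m.\tag{3}$$

We keep the sampler and the weight decay unchanged. The update agrees with (1) to first order in $J$, but is no longer unbiased.

**Theorem 6 (The intended direction).** With update (3), Theorem 3 holds for the jump map $T(a)=a+D_J(a)$. For every $C>0$, the resulting influence $M^{\rm inv}$ is strictly increasing, and $M^{\rm inv}(\theta)\le\theta\log(1+C/\theta)$. Consequently:

(i) **Visits.** For $r<\infty$, the limiting error of $\bar w_t$ under the two-level sampler strictly increases in $Q$. It tends to $\Phi(-r\sqrt{1-\varepsilon})$ as $Q\to0$.

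(ii) **Breakdown.** For $r=\infty$, both errors of the oracle sampler tend to $0$ for every $\varepsilon<\frac12$ and $\xi>0$.

The proof changes coordinates so that the jumps are additive and the decay is concave (Appendix A.4).

## 5 A Worked Example

**Setup.** Take $r=\infty$, with $\varepsilon=\frac14$ and $\xi=0.1$ as in the main setting of Horváth et al. Take $\tau=5.5$, close to the weight-decay time of about $5.1$ epochs implied by their initial learning rate, momentum and batch size. Let $C=1000$, so that $\eta\approx182$ is a large step.

**Results.** The oracle sampler sends only $2.3\%$ of its visits to the wrong labels. It has $\theta=\frac12$ on corrupted examples and $\theta>7$ on clean ones. Appendix A.5 proves that $M(\frac12)>41$ and $M(7)<10.5$. Hence $\Delta<\frac34(10.5)-\frac14(41)<0$, and the limiting errors are as follows.

| Sampler | Update | $Q/\varepsilon$ | Test error |
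|---|---|---|---|
| Uniform | weighted (1) | $1$ | $0$ |
| Oracle | weighted (1) | $1/11$ | $1$ |
| Oracle | invariant (3) | $1/11$ | $0$ |

## 6 Discussion

**Limitations.** We treat single-example SGD without momentum or annealing, and report no experiments. Near-orthogonality excludes strong shared features, and also test points close to a mislabelled training point. For such test points, fitting fewer wrong labels could help directly. In our limit almost all training margins are positive, so fit must be measured at a positive margin. The large-step asymptotics are logarithmic in $C$. For finite $r$, we prove monotonicity of the error only for the averaged iterate. Theorem 3 accepts scores from any proxy ensemble, but we do not derive their distribution.

**Conclusion.** In the benign-overfitting model, an unbiased sampler gives the most influence to the examples it visits least. Even a perfect corruption score can therefore turn a consistent classifier into one that is almost always wrong. Whether suppressing visits helps depends on how the importance weights enter the update. Testing DR-IS with invariant updates on deep networks is a natural next step.

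## A Proofs of the Results on Influence

Let $D=D_J$ denote either $J\psi$ or the function (3). Both are smooth, continuous in $J$, and satisfy

$$0<D\le J,\qquad-J/4\le D'\le0.$$

For (3), this holds because $m+D_J(m)$ is the time-$J$ flow of $\dot m=\psi(m)$, whose derivative in $m$ lies in $[e^{-J/4},1]$. Write $T(a)=a+D(a)$. The scalar process has semigroup $P_s$ and generator

$$\mathcal L_\theta f(a)=-af'(a)+\theta\,[f(T(a))-f(a)].$$

In this appendix $A\sim\pi_\theta$, and $U$ is an independent variable with density $\theta x^{\theta-1}$ on $(0,1)$.

### A.1 The stationary law

**Lemma 7.** For either update:

(a) There is a unique stationary law $\pi_\theta$, and all its exponential moments are finite. For constants $c_1,c_2>0$ depending on $(\theta,C)$, every $|f|\le1$ satisfies $|P_sf(a)-\pi_\theta f|\le c_1e^{-c_2s}(1+\sqrt a)$.

(b) $\mathbb E\mathcal L_\theta f(A)=0$ for every $C^1$ function $f$ such that $f$ and $f'$ grow at most exponentially.

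(c) $A$ has the law of $U\,T(A)$. It has support $[0,\infty)$ and density $\theta a^{\theta-1}\mathbb E[T(A)^{-\theta};\,T(A)>a]$.

(d) The mean of $\pi_\theta$ is continuous in $\theta$.

*Proof.* (a) If $s_k$ are the jump times, then

$$X_s\le e^{-s}X_0+J\sum_{s_k\le s}e^{-(s-s_k)}.\tag{4}$$

By Campbell's formula, the last term has mean at most $C$. Its exponential moments are bounded uniformly in $s$ and locally uniformly in $\theta$.

We use Harris' theorem in the form of Hairer and Mattingly (2011). Suppose that $PV\le\rho V+K$ with $V\ge0$ and $\rho<1$. Suppose also that $P(a,\cdot)$ dominates a fixed nonzero measure whenever $V(a)\le R$, for some $R>2K/(1-\rho)$. Then $P$ has a unique invariant law $\pi$, and $P^nf\to\pi f$ geometrically in the norm $\sup|f|/(1+V)$, uniformly on its unit ball.

Take $V(a)=\sqrt a$ and $P=P_H$ with $H$ large. By (4), $PV\le V/2+\sqrt C$. Take $R=5\sqrt C$, and let $a\le25C$. With positive probability there is exactly one jump, at a uniform time $s\in[0,H]$. In that case

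$$X_H=e^{-H}a+e^{s-H}D(e^{-s}a).$$

The derivative in $s$ lies in $(0,J(1+25C)]$. For large $H$, the range contains $[D(0)/4,D(0)/2]$ for all $a\le25C$. Thus $P(a,\cdot)$ dominates a fixed multiple of Lebesgue measure on that interval.

By uniqueness, the invariant law of $P_H$ is invariant for every $P_s$. Applying Harris' bound to $P_{s-nH}f$ gives the estimate. The moments follow from (4).

(b) This is Dynkin's formula, with integrability supplied by (a).

(c) For $g\in C^1$ with compact support, put $f(a)=\mathbb Eg(Ua)$. Then $af'+\theta f=\theta g$, so $\mathcal L_\theta f=\theta(f\circ T-g)$. Part (b) gives $\mathbb Eg(A)=\mathbb Eg(UT(A))$, and the density follows. The support is therefore an interval starting at $0$. A finite right endpoint $b$ would satisfy $b\ge T(b)>b$, which is impossible.

(d) For bounded continuous $f$, $P_sf(a)$ is jointly continuous in $(\theta,a)$. Hence, if $\theta_n\to\theta$, every weak limit of $\pi_{\theta_n}$ is stationary at $\theta$. Uniqueness and the moment bounds give the claim. ∎

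### A.2 Proof of Theorem 2

Here $D=J\psi$. Lemma 7(b) with $f(a)=a$ gives $M=C\Psi$, where $\Psi=\mathbb E\psi(A)\le\frac12$.

*(a) Monotonicity.* We solve a Poisson equation (Step 1), prove that its solution is convex (Steps 2–4), and compare two visit rates (Step 5).

**Step 1: the Poisson equation.** Let $v(a)=\int_0^\infty(P_s\psi(a)-\Psi)\,ds$. By Lemma 7(a), $v(a)=O(1+\sqrt a)$. Conditioning on the first jump gives

$$v(a)=\int_0^1x^{\theta-1}\big[\psi(ax)-\Psi+\theta v(T(ax))\big]\,dx.$$

The substitution $y=ax$ shows that $v$ is continuous on $(0,\infty)$ and, by induction, smooth there. Since $T$ maps $[0,\infty)$ into $(0,\infty)$, the function $v\circ T$ is smooth on $[0,\infty)$. By the display, so is $v$.

Differentiating gives $\mathcal L_\theta v=\Psi-\psi$. Therefore $u(a)=a+Cv(a)$ solves

$$\mathcal L_\theta u(a)=M-a.\tag{5}$$

Put $p=u'$ and $g=u''$. Differentiating (5) once and twice yields

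$$ag+(1+\theta)p=1+\theta\,p(T)\,T',\tag{6}$$

$$ag'+(2+\theta)g=\theta\,\big[g(T)\,(T')^2+p(T)\,T''\big].\tag{7}$$

Equation (5) gives $ap(a)=a+O(\sqrt a)$, so $p\to1$ at infinity. Then (6) gives $g\to0$.

On $[0,\infty)$, the map $T$ is convex, $T'<1$, and $T(a)>a$. Let $a_0$ be its minimizer. Then $T'<0$ on $[0,a_0)$ and $0\le T'<1$ on $[a_0,\infty)$. The range of $T$ lies in $(a_0,\infty)$.

**Step 2: if $a\ge a_0$ and $g(a)\le0$, then $p>0$ on $[a,\infty)$.** Otherwise $p$ attains a nonpositive minimum over $[a,\infty)$ at some $x$. We have $g(x)\le0$, whether $x=a$ or $x$ is interior. Also $p(T(x))\ge p(x)$ and $0\le T'(x)\le1$. By (6),

$$(1+\theta)p(x)\ge1+\theta p(x)T'(x)\ge1+\theta p(x).$$

So $p(x)\ge1$, a contradiction.

**Step 3: $g\ge0$ on $[a_0,\infty)$.** Otherwise $g$ attains a negative minimum over this set at some $x$. By Step 2, $p>0$ on $[x,\infty)$.

If $x>a_0$ or $x=0$, then $xg'(x)=0$, and (7) gives

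$$(2+\theta)g(x)\ge\theta g(x)T'(x)^2\ge\theta g(x).$$

This contradicts $g(x)<0$.

If $x=a_0>0$, then $p\circ T>0$ everywhere. On $[0,a_0]$, equation (6) gives

$$(a^{1+\theta}p)'=a^\theta\big(1+\theta p(T)T'\big)\le a^\theta.$$

Hence $p(a_0)\le1/(1+\theta)$. Since $T'(a_0)=0$, (6) now gives $a_0g(a_0)=1-(1+\theta)p(a_0)\ge0$, again a contradiction.

**Step 4: $g\ge0$ everywhere.** Otherwise let $x=\sup\{a:g(a)<0\}$. Then $0<x\le a_0$, $g(x)=0$, and $g\ge0$ on $[x,\infty)$. By Step 3, $g\circ T\ge0$ everywhere, and $p\circ T$ is nonincreasing on $[0,a_0]$.

If $p(T(x))\ge0$, then $p\circ T\ge0$ on $[0,x]$. Equation (7) gives $(a^{2+\theta}g)'\ge0$ there. Thus $g\ge0$ on $[0,x]$, contrary to the definition of $x$.

If $p(T(x))<0$, then $p(x)\le p(T(x))<0$. At $x$, the left side of (6) is negative, while the right side is at least $1$ because $T'(x)\le0$. This is also impossible, so $u$ is convex.

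**Step 5: comparison.** Let $\tilde\theta<\theta$, $\tilde J=C/\tilde\theta>J$ and $\tilde A\sim\pi_{\tilde\theta}$. By (5) and Lemma 7(b),

$$M(\tilde\theta)-M(\theta)=\mathbb E\big[(\mathcal L_{\tilde\theta}-\mathcal L_\theta)u(\tilde A)\big]=C\,\mathbb E\big[S_{\tilde J}(\tilde A)-S_J(\tilde A)\big],$$

where $S_J(a)=[u(a+J\psi(a))-u(a)]/J$. Convexity gives $S_{\tilde J}\ge S_J$.

If the expectation vanished, continuity and full support would make $u$ affine on $[a,a+\tilde J\psi(a)]$ for every $a$. Then $u$ would be affine, with $p\equiv1$. Equation (6) would give $T'\equiv1$, which is false. Continuity of $M$ is Lemma 7(d).

*(b) Rare visits.* By Lemma 7(c) and Jensen's inequality,

$$\mathbb P(A>m)=\mathbb E\big(1-(m/T(A))^\theta\big)_+\le\theta\,\mathbb E\log_+\frac{T(A)}m\le\theta\log\Big(1+\frac{\mathbb ET(A)}m\Big).$$

Also $\mathbb ET(A)=M/\mathbb EU\le C(1+\theta)/(2\theta)$. Thus $A\to0$ in probability as $\theta\to0$, and $M=C\,\mathbb E\psi(A)\to C/2$.

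*(c) Frequent visits.* Apply Lemma 7(b) to $e^a$. Since $e^{J\psi}-1\le J\psi e^{J/2}$ and $e^a\psi(a)\le1$,

$$Me^M\le\mathbb E[Ae^A]=\theta\,\mathbb E\big[e^A(e^{J\psi(A)}-1)\big]\le Ce^{J/2}.$$

Hence $M\le\max(1,\log C+J/2)$.

*(d) Large steps.* Let $L=\log J$. For $a\ge0$ we have $e^{-a}/2\le\psi(a)\le e^{-a}$, so $T\ge1+\log(J/2)>L$. Put $Z=\theta\,\mathbb ET(A)^{-\theta}$. By Lemma 7(c), the stationary density equals $Za^{\theta-1}$ on $(0,L)$ and is at most $Za^{\theta-1}$ elsewhere. Therefore

$$\Psi=Z\Big(\int_0^\infty a^{\theta-1}\psi(a)\,da+o(1)\Big).$$

To find $Z$, take logarithms in Lemma 7(c):

$$\frac1\theta=-\mathbb E\log U=\mathbb E\log\Big(1+\frac{J\psi(A)}A\Big).$$

For $a<L$, the quantity $1+J\psi(a)/a$ lies between $e^{L-a}/(2a)$ and $e^{L-a}(1+1/a)$. Its logarithm is thus $L-a+O(1+|\log a|)$. For $a\ge L$, its logarithm is at most $e^{L-a}/a$. Integrating gives

$$\frac1\theta=Z\Big(\frac{L^{1+\theta}}{\theta(1+\theta)}+O(L^\theta\log L)\Big).$$

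So $Z\sim(1+\theta)L^{-1-\theta}$. Finally $L=\log C+O(1)$, and all estimates are uniform on compact sets of $\theta$. ∎

### A.3 Proofs of Theorem 1 and Proposition 5

These proofs use Theorem 3, whose proof in Appendix B.1 depends only on Lemma 7.

*Theorem 1(i)–(ii).* Let

$$R(Q)=\frac{M(\tau Q/\varepsilon)}{M(\tau(1-Q)/(1-\varepsilon))},\qquad h(R)=\frac{1-\varepsilon-\varepsilon R}{\sqrt{1-\varepsilon+\varepsilon R^2}}.$$

By (2), $\mathcal E(Q)=\Phi(-r\,h(R(Q)))$. Theorem 2(a) shows that $R(Q)$ strictly decreases. The derivative of $h$ has the sign of $-\varepsilon(1-\varepsilon)(1+R)$, so $h$ strictly decreases too. Since $R(\varepsilon)=1$, this proves (i).

By Theorem 2(d), $R(Q)\to\infty$ for $Q<\varepsilon$ and $R(Q)\to0$ for $Q>\varepsilon$. The corresponding limits of $h$ are $-\sqrt\varepsilon$ and $\sqrt{1-\varepsilon}$, which proves (ii).

*Theorem 1(iii).* Uniform sampling has $\Delta=(1-2\varepsilon)M(\tau)>0$. The oracle sampler has

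$$\Delta=(1-\varepsilon)M(\theta_+(\varepsilon))-\varepsilon M(\theta_-),\qquad\theta_-=\frac{\tau\xi}{1+\xi},\qquad\theta_+(\varepsilon)=\tau+\frac{\tau\varepsilon}{(1-\varepsilon)(1+\xi)}.$$

By Theorem 2(a), this is continuous and strictly decreasing in $\varepsilon$. It is positive at $0$ and negative at $\frac12$. Let $\varepsilon^*$ be its zero and apply (2).

*Theorem 1(iv).* We have

$$\frac{\varepsilon^*}{1-\varepsilon^*}=\frac{M(\theta_+(\varepsilon^*))}{M(\theta_-)}\le\frac{M(\tau)}{M(\theta_-)}.$$

Theorem 2(b)–(c) gives the bound as $\xi\to0$. For fixed $\xi$, Theorem 2(d) first gives $\varepsilon^*=O((\log C)^{-\tau/(1+\xi)})$. Hence $(\theta_+(\varepsilon^*)-\tau)\log\log C\to0$. Uniformity in (d) then gives $M(\theta_+(\varepsilon^*))\sim M(\tau)$, and the asymptotic formula follows. ∎

*Proposition 5.* Monotonicity gives $\mathbb E[M(\tau\nu);\nu\le\nu_0]\ge M(\tau\nu_0)\,\mathbb P(\nu\le\nu_0)$. On $\{\nu>\nu_0\}$, the ratio $M(\tau\nu)/M(\tau\nu_0)$ is at most $1$ and tends to $0$ by Theorem 2(d). Dominated convergence proves the first claim.

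In the first of the two cases, $\limsup\Delta/\mathbb EM(\tau\nu)\le1-2p_0<0$. In the second, the limit inferior is at least $1-2p_0>0$. Apply (2). ∎

### A.4 Proof of Theorem 6

Appendix B.1 covers both updates. In the coordinate $Y=\Lambda(X)$, a jump adds $J$. Decay by a factor $\rho\in(0,1]$ is the map $y\mapsto\Lambda(\rho\Lambda^{-1}(y))$. At $y=\Lambda(a)$, its derivative is $\rho(1+e^{\rho a})/(1+e^a)$, which is positive and nonincreasing for $a\ge0$. The decay map is therefore strictly increasing and concave.

Fix $\tilde\theta<\theta$ and a Poisson process of rate $\theta$ on $(-\infty,0]$. Attach to its points independent variables $B\in\{0,\theta/\tilde\theta\}$ of mean $1$. Jumps of size $J$ give the $\theta$-process, and jumps of size $JB$ give the $\tilde\theta$-process.

Start both from $X=0$ at time $-n$. Conditionally on the points, induction and Jensen's inequality show that their values at time $0$ satisfy

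$$\mathbb E[\tilde Y\mid\text{points}]\le Y.$$

All the maps are increasing, so both values increase with $n$. Their limits are stationary by Lemma 7(a), and the inequality persists by monotone convergence. Given the points, the limit $\tilde Y$ is nondegenerate because it depends strictly on the last $B$. Since $\Lambda^{-1}$ is increasing and strictly concave, $M^{\rm inv}(\tilde\theta)<M^{\rm inv}(\theta)$.

For $a\ge0$, (3) gives $e^{T(a)}\le e^a+J$, so $D_J(a)\le\log(1+J)$. Lemma 7(b) then yields $M^{\rm inv}(\theta)=\theta\,\mathbb ED_J(A)\le\theta\log(1+C/\theta)$.

The ratio $R(Q)$ of Appendix A.3 is now strictly increasing. It tends to $0$ as $Q\to0$ and is below $1$ for $Q<\varepsilon$. Both consequences follow from (2). ∎

### A.5 The bounds of Section 5

*Clean examples.* Let $\theta=7$ and $J=1000/7$. For $a\le3$, $T(a)\ge J\psi(3)>6$. For $a\ge3$, $\psi(a)\ge0.95e^{-a}$, so $T(a)\ge1+\log(0.95J)>5.9$. Since $\mathbb E(1-U)^k\le k!/8^k$, Lemma 7(c) gives

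$$M(7)\le1000\,\mathbb Ee^{-5.9U}\le\frac{1000\,e^{-5.9}}{1-5.9/8}<10.5.$$

*Corrupted examples.* Let $\theta=\frac12$. The function $k(x)=\mathbb E\psi(Ux)=x^{-1/2}\int_0^{\sqrt x}\psi(s^2)\,ds$ is convex and decreasing. From $\psi(a)\ge\frac12-\frac a4$ we get $k(x)\ge\sqrt2/(3\sqrt x)$ for $x\ge2$.

Since $\mathbb ET(A)=3M$, Jensen's inequality gives $M=C\,\mathbb Ek(T(A))\ge Ck(3M)$. The case $3M<2$ would imply $M\ge C/3$ and is impossible. Therefore $M^3\ge2C^2/27>41^3$.

## B Large-Dataset Limits

Write $\delta=\eta\lambda=1/(\tau N)$, $\theta_i=q_i/\delta=\tau\nu_i$ and $J_i=C/\theta_i$.

### B.1 Proof of Theorem 3

**Step 1: geometry.** Assumption 1 implies $\|\mu\|\to\infty$ and $N/d\to0$. The matrix with rows $z_i$ is

$$\mathbf Z=\operatorname{diag}(\boldsymbol\sigma)(\mathbf 1\mu^\top+\Xi)/\sqrt d,$$

where $\Xi$ has independent standard Gaussian entries. The singular values of $\Xi$ lie within $\sqrt d\pm2\sqrt N$ with probability at least $1-2e^{-N/2}$ (Davidson and Szarek, 2001). Also $\|\mathbf 1\mu^\top\|/\sqrt d\to0$ and $\|\Xi\mu\|=O_{\mathbb P}(\sqrt N\|\mu\|)$. With $G=\mathbf Z\mathbf Z^\top$, it follows that

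$$\|G-I\|\to0,\qquad\big\|\mathbf Z\mu/r_N-\boldsymbol\sigma/\sqrt N\big\|\to0$$

in probability, for any choice of the signs.

By passing to almost surely convergent subsequences and conditioning, we may treat the data, signs and sampler as deterministic. Uniformly over coefficient vectors $a\ne0$,

$$\frac{\langle\mathbf Z^\top a,\mu\rangle}{\|\mathbf Z^\top a\|}=r_N\Big(\frac{\langle a,\boldsymbol\sigma\rangle}{\sqrt N\|a\|}+o(1)\Big).\tag{8}$$

**Step 2: coefficients.** We have $w_t=\mathbf Z^\top a(t)$, where $a(0)=0$ and

$$a_i(t+1)=(1-\delta)a_i(t)+\mathbb 1[I_t=i]\,D_{J_i}\big(a_i(t)+e_i(t)\big),\tag{9}$$

with $e(t)=(G-I)a(t)$. Since $0<D_J\le J$, and $e^x-1\le2x$ on $[0,1]$,

$$\mathbb Ea_i(t)\le C,\qquad\mathbb E\exp(a_i(t)/J_i)\le\prod_{k\ge0}\big(1+2q_i(1-\delta)^k\big)\le\exp(2\theta_i).\tag{10}$$

From now on, $i$ and $j$ are independent uniform indices, independent of the run. Step 1 and (10) give

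$$\mathbb E|e_i(t)|\to0\quad\text{whenever }t/N\to\infty.\tag{11}$$

The next two steps use only (9)–(11) and the fact that $e(t)$ is determined before $I_t$ is drawn.

**Step 3: decoupling.** Let $0\le t'\le t$ with $(t-t')/N\to\infty$. Put $Y=(\sigma_i,\theta_i,\sigma_j,\theta_j,a_i(t'))$. Take a subsequence along which $(Y,a_i(t),a_j(t))$ converges in law. We claim that, in the limit, the last two coordinates are independent given $Y$, with laws $\pi_{\theta_i}$ and $\pi_{\theta_j}$.

Fix $H>0$ and let $t_0=t-\lfloor H/\delta\rfloor$. Eventually $t_0\ge t'$. Condition on $i\ne j$ and on the history up to $t_0$. The rescaled visit times $\delta(s-t_0)$ of the two examples are asymptotically independent Poisson processes on $[0,H]$, with rates $\theta_i$ and $\theta_j$.

The unconditional expected sum of $|e_i(s)|$ over these visits is at most

$$\tau\kappa H\max_{t_0\le s<t}\mathbb E|e_i(s)|,$$

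which tends to $0$ by (11). Given the number of visits, $a_i(t)$ is a continuous function of $\theta_i$, $a_i(t_0)$, these perturbations, and the decay factors between visits. Moreover, $(1-\delta)^k-\exp(-\delta k)\to0$ uniformly in $k$.

Pass to a further subsequence along which $(Y,a_i(t_0),a_j(t_0))$ converges. By the continuous mapping theorem, the limit of $(a_i(t),a_j(t))$ is obtained by running two scalar processes with independent clocks for time $H$. Their initial values have means at most $C$. This holds for every $H$, so letting $H\to\infty$ in Lemma 7(a) proves the claim.

**Step 4: the last iterate.** Take $t'=0$. The triples $(\sigma_i,\theta_i,a_i(t))$ and $(\sigma_j,\theta_j,a_j(t))$ converge to independent copies of $(\sigma,\tau\nu,A)$. Thus the empirical average of any bounded continuous function of the triple has the correct limiting mean and vanishing variance. By (11), the margins $a_i+e_i$ have the same limiting empirical law.

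By (10), convergence extends to the first two moments:

$$\frac1N\langle a(t),\boldsymbol\sigma\rangle\to\Delta,\qquad\frac1N\|a(t)\|^2\to\mathbb EA^2.$$

Equation (8) gives the first limit in (2).

**Step 5: the averaged iterate.** Step 3, Lemma 7(d) and (10) show that

$$\mathbb E\big[(a_i(s)-M(\theta_i))(a_i(s')-M(\theta_i))\big]\to0\quad\text{whenever }|s-s'|/N\to\infty.$$

These expectations are uniformly bounded. Put $s=\lfloor xt\rfloor$ and $s'=\lfloor x't\rfloor$, and integrate over $(x,x')\in[0,1)^2$. Dominated convergence gives $\mathbb E(\bar a_i(t)-M(\theta_i))^2\to0$, where $\bar a(t)=\frac1t\sum_{s<t}a(s)$. Equation (8) gives the second limit in (2). ∎

*Remark (the exact minimizer).* The regularized risk is minimized by $\mathbf Z^\top a$, where $a_k=C\psi(a_k+e_k)$ and $e=(G-I)a$. The solution of this scalar equation lies in $(0,C)$ and is $1$-Lipschitz in $e_k$. Hence $a$ is within $o(\sqrt N)$ of a positive constant vector, and (8) gives the limiting error $\Phi(-r(1-2\varepsilon))$.

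### B.2 Proof of Proposition 4

Let $o_k=(-1)^k$ and $m_i=y_iF(x_i)$. Define $a_i(t)$ by (9), with $D_J=J\psi$ and $e_i=m_i-a_i$. Then (10) holds, and

$$w_k(t)=(1-\delta)^tw_k(0)+\beta o_k\sum_lb_{kl}(t)z_l.$$

Here $b_{ki}$ has the same decay as $a_i$, and its jumps are those of $a_i$ multiplied by $\varphi'(\langle w_k,x_i\rangle)\in[\gamma,1]$. In particular, $\gamma a_i\le b_{ki}\le a_i$.

Write $\langle w_k,z_i\rangle=\beta o_k(b_{ki}+e_{ki})$. For a uniform index $i$, the bound $\|G-I\|\to0$, (10) and the Gaussian initialization give $\sup_t\mathbb Ee_{ki}(t)^2\to0$.

Let $\gamma_{ki}=1$ if $o_k=y_i$, and $\gamma_{ki}=\gamma$ otherwise. This is the slope of neuron $k$ at $x_i$ whenever $b_{ki}+e_{ki}>0$. Since $\beta^2\sum_k\gamma_{ki}^2=1$ and $\varphi$ is $1$-Lipschitz,

$$|m_i-a_i|\le\beta^2\sum_k\big(|b_{ki}-\gamma_{ki}a_i|+|e_{ki}|\big).\tag{12}$$

**Step 1: the slopes settle.** If all $|e_{ki}|\le1$, then (12) gives $m_i\le3a_i+2$. For large $N$, a visit at such a time leaves

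$$a_i\ge a_*:=\inf_{a\ge0}\big[a/2+(\eta/\kappa)\psi(3a+2)\big]>0.$$

Let $t/N\to\infty$. Such a visit occurs in the last $\lfloor H/\delta\rfloor$ steps with probability at least $1-\exp(-H\tau/\kappa)-o(1)$. In that case $a_i(t)\ge a_*\exp(-2H)$. Since $H$ is arbitrary, $\mathbb P(|e_{ki}(t)|\ge\gamma a_i(t))\to0$.

Outside this last event, the slope is $\gamma_{ki}$. Using $q_iJ_i=C\delta$, we obtain

$$\mathbb E|b_{ki}(t)-\gamma_{ki}a_i(t)|\le C\delta\sum_{s<t}(1-\delta)^{t-1-s}\,\mathbb P\big(|e_{ki}(s)|\ge\gamma a_i(s)\big)\longrightarrow0,$$

because the terms with $s<t/2$ have vanishing total weight. Now (12) implies (11). Steps 3–4 of Appendix B.1 give the empirical law of the margins and the first two moments of $a(t)$. By (10), we also have $\sum_l(b_{kl}-\gamma_{kl}a_l)^2=o_{\mathbb P}(N)$.

**Step 2: test points.** Let $(x,y^*)$ be a fresh example, and put $s_N=(1+r_N)\sqrt{N/d}$. By Step 1 of Appendix B.1, any coefficient vector $v$ independent of $x$ satisfies $\langle\mathbf Z^\top v,x\rangle=O_{\mathbb P}(s_N\|v\|/\sqrt N)$. Also $\langle w_k(0),x\rangle=O_{\mathbb P}(d^{-1/2})$.

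Replacing each $w_k$ by $\beta o_k\sum_l\gamma_{kl}a_lz_l$ therefore changes $F(x)$ by $o_{\mathbb P}(s_N)$. The replaced neurons take only two values, $w_+$ and $w_-$. They satisfy $w_+-w_-=\beta(1+\gamma)w$, where $w=\mathbf Z^\top a(t)$. The new output is

$$n\beta\,\big[\varphi(\langle w_+,x\rangle)-\varphi(\langle w_-,x\rangle)\big],$$

which equals $\langle w,x\rangle$ times a factor of at least $n\beta^2\gamma(1+\gamma)$.

Finally, $y^*\langle w,x\rangle/s_N$ converges in law to $\mathcal N(r\Delta,\mathbb EA^2)/(1+r)$ if $r<\infty$, and to $\Delta\ne0$ if $r=\infty$. Neither limit has an atom at zero. So $F(x)$ and $\langle w,x\rangle$ have the same sign with probability tending to $1$, and the first limit in (2) follows. ∎
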